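# Theory Revision with Queries When the Target Keeps Changing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A revision algorithm repairs a theory once. What does it cost to keep the theory repaired while the target is itself being edited? We show that a Horn sentence with $m$ clauses over $n$ variables can be tracked, deterministically and in polynomial time, with $O(m^2(m+\log n)\log(mn))$ membership and equivalence queries per edit. Edits may add variables, delete variables or change heads, and may occur unannounced at any moment. The case in which all edits come first gives a revision algorithm for arbitrary Horn sentences under both additions and deletions.

A polynomial dependence on $m$ is necessary. If local pseudorandom generators with polynomial stretch exist, every polynomial-time tracker needs $\Omega(m)$ queries per edit, even with arbitrary circuits as hypotheses and only $m^\varepsilon$ variables. In contrast, $O(\log(mn))$ queries suffice for a single edit, and for each of many edits if running time is unlimited.

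## 1. INTRODUCTION

Suppose that you maintain a program that predicts whether the travel office will accept an expense form. The office works from a rule book that you saw once, when it read

(*Flight* → *Approval*) AND (*Hotel* → *Receipt*).

Money gets tight, and the office adds the fact *Conference*: no other kind of trip will be paid for. A form bounces, you ask a few questions, and you revise your program. Next the office narrows its first rule to

(*Flight* AND *Conference*) → *Approval*.

No form can reveal this change. Your program is still exactly right, but its text now differs from the rule book. When the office later drops the fact *Conference*, it makes one edit and you need two. Over the years, parts of the book are hidden, rewritten and exposed again, sometimes in the middle of your inquiries. Can you keep up, at a cost proportional to the number of edits?

In the model of theory revision introduced by Sloan and Turán [20], the learner is given an initial theory, and the target is a *fixed* theory $e$ edits away. Goldsmith and Sloan [8] revise an $m$-clause Horn sentence with $O(m^3e)$ queries when all edits are deletions. Such an algorithm cannot simply be called again after each change. Its last output is equivalent to the last target, but need not be syntactically close to the next one. Going back to the initial theory each time gives a total bound quadratic in the number of edits. Relearning from scratch [2] costs $O(m^2n)$ queries per edit, and the purpose of revision is to avoid that factor of $n$.

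We call the continuing problem *tracking*, and prove two main results.

First, Horn sentences can be tracked with $O(m^2\log(mn))$ equivalence queries and $O(m^2(m+\log n)\log(mn))$ membership queries per edit (Theorem 6). Up to logarithmic factors, the bound of [8] therefore survives both additions and a moving target.

Second, under a standard cryptographic assumption, polynomial-time tracking costs $\Omega(m)$ queries per edit, whatever circuits are used as hypotheses (Theorem 10). This obstacle disappears if there is only one edit, if running time is unlimited, or if the target is a monotone DNF formula.

### 1.1 More about the model

A tracker never halts. When its equivalence query is answered "Correct," its hypothesis stays in service at no charge. Every other query costs 1. Costs have to be amortized, because many edits can be made to a dormant clause before one more edit exposes them.

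Our hypotheses are Horn sentences with at most $m$ distinct bodies. Like the intermediate hypotheses of [8], they need not correspond clause by clause to the initial theory. Unlike [8], we do not require such a correspondence of a correct hypothesis either. It need only be equivalent to the target.

### 1.2 Related work

Deletions-only Horn revision is treated in [8, 10]. Goldsmith and Sloan [9] name Horn revision with additions as one of the main open problems of the area. They solve it for depth-1 acyclic sentences and for definite sentences with unique heads. We know of no published algorithm for all Horn sentences, and the targets in all these papers are fixed.

Changing targets are familiar elsewhere in learning theory. Littlestone and Warmuth [19] track a changing expert, and Auer and Warmuth [3] track a changing disjunction. The model closest to ours is that of Emamjomeh-Zadeh, Kempe, Mahdian and Schapire [6], who learn a changing structure from equivalence queries. Their general methods work with the graph of all candidate structures, which is exponentially large for Horn sentences.

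Our algorithm borrows three tools. Its ordered list of negative examples comes from Angluin, Frazier and Pitt [2]. Its binary search for a relevant variable is standard in attribute-efficient learning [4]. Its memory is an online matrix predictor [11], run with the potential function of Foster, Rakhlin and Sridharan [7]. Matrix prediction has been used as a long-term memory before, by Herbster, Pasteris and Tse [13]. What we add is a reduction from Horn learning to the prediction of few matrix rows, and a rule for retiring columns that makes each edit cheap.

The lower bound uses Daniely and Vardi's encoding of a local generator as a DNF formula [5]. Their result concerns learning without membership queries. Here a changing set of facts keeps those queries from reading the encoded seed.

### 1.3 Unrelated work

Sequences of changes to a Horn theory also arise in belief revision and in incremental knowledge compilation [14]. There each update is handed to the algorithm, and the difficulty is to compute or approximate its result. Nothing has to be discovered by queries.

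## 2. DEFINITIONS AND NOTATION

We identify an assignment with its set $x\subseteq[n]$ of true variables, and write $x+v$ and $x-v$ for adding and removing a variable. We assume $n\ge2$.

A *Horn sentence* has $m$ slots. Each slot holds a clause with a *body* $B\subseteq[n]$ and a *head* in $[n]\cup\{\mathbf F,\mathbf T\}$. An assignment $x$ *falsifies* the clause if it contains the body but not the head. By convention $\mathbf T\in x$ and $\mathbf F\notin x$, so head $\mathbf T$ marks a deleted clause. An assignment is *negative* if it falsifies some clause of the target, and *positive* otherwise. The intersection of two positive assignments is positive.

An *edit* adds one variable to one body, deletes one variable from one body, or replaces one head. This covers the revision operators of [8]. It also covers the creation of new clauses with empty bodies, provided that at most $m$ clauses exist at any time. For that, keep $m$ extra slots, initially empty, and erase the body of such a slot before reusing it. Each erasure undoes an earlier addition, so $m$ and the number of edits at most double.

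A *tracker* is given a sentence $\varphi_0$, which is the initial target, and asks an unending sequence of queries. The query $\mathrm{MQ}(x)$ returns 1 if $x$ is positive and 0 otherwise. The query $\mathrm{EQ}(h)$ returns "Correct" or an assignment on which $h$ and the target differ. An adversary may edit the target at any moment, even after seeing the pending query. Each answer refers to the target at the time of answering.

The tracker uses *$c$ queries per edit* if, against every adversary that makes at most $e$ edits, at most $ce$ queries receive an answer other than "Correct." For randomized trackers we take the expected number. A tracker runs in *polynomial time* if its time between queries is polynomial in $m$, $n$ and the number of queries so far.

Given $x\subsetneq y$ with different labels, SEARCH$(x,y)$ performs binary search on a maximal chain from $x$ to $y$. With $O(\log n)$ membership queries it returns $(z,v)$ such that $x\subseteq z\subsetneq z+v\subseteq y$, where $z$ has the label of $x$ and $z+v$ has the label of $y$. If the target has changed, the labels may be wrong, but the inclusions still hold.

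## 3. TRACKING HORN SENTENCES

Algorithm TRACKHORN works in short *phases*. Each phase tries to learn the target starting from the empty hypothesis. Old examples are discarded, since one edit can change all their labels. Only two things pass from phase to phase: a set $H$ of suspected heads, and a *predictor* that guesses which variables belong to which bodies.

A phase is abandoned after the predictor has been corrected $L$ times. We will show that, unless an edit interfered or a head was missing from $H$, these corrections are truthful. The predictor cannot receive many truthful corrections unless there have been many edits.

The parameters are
$$N=17mn,\qquad \ell=\lceil\ln 2N\rceil,\qquad K=12m\ell,\qquad L=6m^2\ell .$$

**Algorithm 1** TRACKHORN$(\varphi_0)$.

```
1: H = the set of variables that are heads in φ0
2: repeat EQ(φ0) until the answer is a counterexample
3: loop {one phase}
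4:   discard all meta-clauses and specimens
5:   while this phase has made fewer than L updates, and has
        at most m meta-clauses and at most m specimens, do
6:     build h; repeat EQ(h) until the answer is a counterexample x
7:     if h(x) = 1 then NEGATIVE(x) else POSITIVE(x)
8:   for each specimen r and each (v,z) ∈ V_r do {the audit}
9:     CHECK(S_r − v, z)
```

### Finding heads

Write $u\sqsubseteq p$ if $u\subseteq p$ and $p\setminus u$ is disjoint from $H$. If $H$ contains every head and $p$ is positive, then every such $u$ is positive. We test this wherever we need it.

Given a positive $p$ and $u\sqsubseteq p$, CHECK$(u,p)$ asks $\mathrm{MQ}(u)$ and returns if the answer is 1. Otherwise it computes $(z,v)=$ SEARCH$(u,p)$, adds $v$ to $H$, and ends the phase at once. We call this a *discovery*. If $|H|$ reaches $3m$, then $H$ is emptied.

Any call to SEARCH with equal arguments also ends the phase at once. Such a call can only result from an edit during the phase.

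### The hypothesis

A *specimen* $r$ consists of a negative example $S_r$ and a list $V_r$ of pairs $(v,z)$. It stands for the body of some clause that $S_r$ falsifies. A pair $(v,z)$ is evidence that $v$ lies in that body. The predictor supplies a guess PREDICT$(r,v)\in\{+1,-1\}$, where $+1$ means that $v$ lies in the body.

The *meta-clauses* are numbered in order of creation. Meta-clause $i$ stores:

- a negative example $s_i$, and a positive example $p_i$ that is at first undefined;
- a positive example $y_{gi}$ for each $g<i$;
- a set $R_i$ of specimens that it consults, and an evidence list $W_i$.

RESET$(i)$ empties $W_i$ and puts all existing specimens in $R_i$.

The *vote* of $i$ on $v$ is the majority value of PREDICT$(r,v)$ over $r\in R_i$. It is $+1$ if there is a tie or $R_i$ is empty. Let
$$t_i=\{v\in s_i:\ v\in H\text{ or the vote of } i\text{ on }v\text{ is }+1\}.$$
If $p_i$ is undefined, meta-clause $i$ contributes the clause $t_i\to\mathbf F$ to the hypothesis $h$. Otherwise it contributes $t_i\to v$ for every $v\in(p_i\cap H)\setminus t_i$.

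**Algorithm 2** NEGATIVE$(x)$.

```
 1: for each meta-clause i, in order, do
 2:   if t_i ⊆ x then
 3:     u_i = x ∩ p_i;  CHECK(u_i, p_i)
 4:   else if MQ(x ∩ s_i) = 1 then
 5:     u_i = x ∩ s_i
 6:   else
 7:     D = t_i \ x;  s_i = s_i ∩ x;  y_gi = y_gi ∩ u_g for all g < i
 8:     if D ∩ H ≠ ∅ then RESET(i) else REPORT(i, v, −1) for one v ∈ D
 9:     return
10: append a meta-clause i with s_i = x and y_gi = u_g for all g < i
11: RESET(i)
```

**Algorithm 3** POSITIVE$(x)$.

```
1: choose i such that x falsifies a clause contributed by i
2: if MQ(x ∩ s_i) = 0 then
3:   s_i = s_i ∩ x;  y_gi = y_gi ∩ x for all g < i
4:   if p_i is undefined then p_i = x else p_i = p_i ∩ x
5: else
6:   (z,v) = SEARCH(x ∩ s_i, s_i)
7:   s_i = z + v;  add (v,z) to W_i
8:   for each g < i do  CHECK(y_gi ∩ s_i, y_gi);  y_gi = y_gi ∩ s_i
9:   REPORT(i, v, +1)
```

**Algorithm 4** REPORT$(i,v,b)$. The vote of $i$ on $v$ should have been $b$.

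```
1: for each r ∈ R_i do
2:   if MQ(S_r − v) = 0 then  b_r = −1;  S_r = S_r − v
3:   else  b_r = +1;  add (v, S_r − v) to V_r
4: if b_r ≠ PREDICT(r,v) for some r ∈ R_i then
5:   UPDATE(r, v, b_r) for one such r
6: R_i = {r ∈ R_i : b_r = b}
7: if R_i = ∅ then
8:   create a specimen r whose S_r and V_r are copies of s_i and W_i
9:   add r to R_g for every meta-clause g
```

We call $b_r$ a *reading* of specimen $r$ at $v$. Meta-clauses can be reset on the order of $m^2$ times in a phase. Sharing specimens among them keeps down the number of bodies that the predictor must deal with.

### The predictor

We do not know which slot a specimen stands for. Goldsmith and Sloan [8] meet a similar ambiguity for two terms and try both possibilities, but doing so in every phase would lead to exponentially many branches. The predictor avoids making the choice. It treats specimens as rows and variables as columns of a matrix that, in the absence of edits, has only $m$ distinct rows.

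Phases are grouped into *eras* of $10n$ phases, and the predictor starts afresh in each era. The first era starts before the first edit. At the start of an era, each variable $v$ receives a *column* $c(v)$. After a column has taken part in $K$ updates it is retired, and $v$ receives a new one.

An era thus uses at most $n+10nL/K=n+5mn$ columns. It uses at most $10mn$ specimens, since the $(m+1)$st specimen of a phase is never consulted. Give each column, each of these specimens and each of the $m$ slots its own standard basis vector $\delta_{(\cdot)}$ of $\mathbb R^N$.

Let $\chi^0_j(v)$ be $+1$ if $v$ is in the body in slot $j$ of $\varphi_0$, and $-1$ otherwise. For a specimen $r$ and a variable $v$, put
$$\xi=\delta_{c(v)}+\frac1{\sqrt m}\sum_{j=1}^m\chi_j^0(v)\,\delta_j,\qquad X=\delta_r\xi^{\top}+\xi\delta_r^{\top}.$$
The predictor keeps a symmetric matrix $A$, initially zero. With $\lambda=2/(3\sqrt m)$, let
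$$A_b=A+b\lambda X-\tfrac12\lambda^2X^2\quad(b=\pm1),\qquad \Phi(A)=\operatorname{tr}\exp A .$$
PREDICT$(r,v)$ computes $\Phi(A_{+1})$ and $\Phi(A_{-1})$ to within $1/L$ by a fixed procedure. It returns the sign with the larger computed value, or $+1$ on a tie. UPDATE$(r,v,b)$ replaces $A$ by $A_b$.

These matrices have dimension and norm polynomial in $m$ and $n$. A truncated exponential series therefore gives the required accuracy in polynomial time.

### Analysis

A phase is *quiet* if no edit occurs between its first and last answers. A completed phase is *good* if it is quiet and makes no discovery, and *bad* otherwise.

**LEMMA 1.** *The following hold between passes through the while loop. The inclusions hold in every phase, and the claims about labels hold in quiet phases.*

*(a) Every $s_i$ and $S_r$ is negative. If $p_i$ is defined, it is positive and contains $s_i$.*

*(b) For $g<i$, the example $y_{gi}$ is positive and $s_g\cap s_i\subseteq y_{gi}\subseteq s_i$.*

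*(c) If $(v,z)\in W_i$, then $z$ is positive and $s_i-v\sqsubseteq z$. The same holds for $V_r$ and $S_r$.*

*In the same sense, every call to CHECK meets its precondition. In every call REPORT$(i,v,b)$ we have $v\notin H$, and the vote of $i$ on $v$ is $-b$.*

PROOF. We use induction on the number of passes. The sets $s_i$ only shrink, so a change to $s_i$ preserves (b) for pairs in which $i$ is the smaller index. Note also that $t_i\sqsubseteq s_i$.

Consider NEGATIVE$(x)$, where $x$ satisfies $h$. If $t_i\subseteq x$, then $p_i$ is defined and $p_i\cap H\subseteq x$, so $x\cap p_i\sqsubseteq p_i$. Every index $g$ that the loop passes therefore receives a positive $u_g$ with $s_g\cap x\subseteq u_g\subseteq x$. This gives (b) at line 10. It also gives (b) at line 7, by closure under intersection. If $s_i$ loses a member of $H$, then $W_i$ is emptied, and otherwise (c) persists. A reported variable lies in $t_i\setminus H$, so its vote was $+1$.

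Consider POSITIVE$(x)$. Here $t_i\subseteq x$, so $x\cap s_i\sqsubseteq s_i$. In both branches $s_i$ loses no member of $H$, and (c) persists. Lines 3–4 preserve (a) and (b) because $x$ is positive. At line 6, $z$ is positive and $z+v$ is negative. Since $v\in s_i\setminus x$, we have $v\notin t_i$, so $v\notin H$ and its vote was $-1$. The set $y_{gi}$ lies in the old $s_i$, so $y_{gi}\cap s_i\sqsubseteq y_{gi}$ at line 8, and that line restores (b).

Finally, REPORT removes from $S_r$ only variables outside $H$, and only when the result is negative. Each pair that it adds satisfies (c), and a new specimen inherits (a) and (c). □

**LEMMA 2.** *Every phase, quiet or not, receives $O(L)$ counterexamples and asks $O(L(m+\log n))$ membership queries.*

PROOF. The set $H$ is fixed during a phase and has fewer than $3m$ members. Each counterexample that does not end the phase at once does one of four things. It creates a meta-clause, or removes a member of $H$ from some $s_i$, or defines some $p_i$ or removes a member of $H$ from it, or calls REPORT. The first three happen $O(m^2)$ times.

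At most $L$ calls to REPORT make an update, and at most $m+1$ create a specimen. In any other call, $R_i$ is nonempty and all readings agree with the predictions. The vote was $-b$, so at least half of $R_i$ is removed.

Consider the sum over $i$ of the number of binary digits of $|R_i|$, counting none for an empty set. Each call of the last kind lowers this sum. Each of the $O(m^2)$ resets raises it by $O(\log 2m)$, and each new specimen raises it by at most $m$. There are therefore $O(m^2\log 2m)=O(L)$ such calls.

A counterexample leads to $O(m)$ membership queries and at most two binary searches. It lengthens each evidence list by at most one, so the audit makes $O(mL)$ calls to CHECK. □

**LEMMA 3.** *A good phase makes exactly $L$ updates. Each of its specimens $r$ can be assigned a slot $j(r)$ such that every reading of $r$ at a variable $v$ is $+1$ if and only if $v$ is in the body in slot $j(r)$.*

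PROOF. A good phase leaves the while loop normally and passes the audit.

Suppose that $s_g$ and $s_i$, with $g<i$, falsify the same clause. By Lemma 1(b), the positive example $y_{gi}$ contains its body, and hence its head. Then $s_i\supseteq y_{gi}$ contains the head too, a contradiction. So there are at most $m$ meta-clauses.

For each specimen $r$, choose a slot $j(r)$ whose clause is falsified by the final $S_r$, and let $B_r$ be its body. If $v\notin B_r$, then $S_r-v$ falsifies the same clause. The audit therefore shows that
$$\{v:(v,z)\in V_r\text{ for some }z\}\ \subseteq\ B_r\ \subseteq\ S_r. \tag{1}$$
A reading $+1$ puts $v$ in the set on the left, and a reading $-1$ leaves $v$ outside $S_r$. So all readings describe $B_r$.

Now let $r'$ be created from meta-clause $i$, and let $r$ be an older specimen. At some time since the last RESET$(i)$, the specimen $r$ was in $R_i$. It was then removed by a call REPORT$(i,v,b)$ in which $b_r=-b$. If $b=+1$, then $v$ is recorded in $W_i$ and hence in $V_{r'}$. If $b=-1$, then $v$ had left $s_i$, so $v\notin S_{r'}$. In either case (1) shows that $B_{r'}$ and $B_r$ differ at $v$. So there are at most $m$ specimens.

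The only remaining way to leave the loop is to make $L$ updates. □

**LEMMA 4.** *If there are at most $e$ edits, there are at most $4e$ bad phases.*

PROOF. At most $e$ phases are not quiet. Let $d$ be the number of discoveries in quiet phases. In such a discovery, $z$ falsifies some clause and $z+v$ is positive, so $v$ is the head of that clause. Also $v\notin H$, since $u\sqsubseteq p$.

Consider the number of variables that are heads of the target but are missing from $H$. It starts at zero, and each quiet discovery lowers it by one. An edit raises it by at most one, and emptying $H$ raises it by at most $m$. There are at most $d+e$ discoveries in all, and each emptying requires at least $2m$ new ones. Hence $d\le e+(d+e)/2$, which gives $d\le3e$. □

**LEMMA 5.** *Suppose that the first $f$ phases of an era are complete, that $f'$ of them are bad, and that $e'$ edits have occurred in the era so far. Then*
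$$f\le18f'+32e'+1+4n',$$
*where $n'=0$ for the first era and $n'=n$ for the others.*

PROOF. We first bound $A$ from above, by the argument of [7, 21]. Lieb's theorem [18] states that, for symmetric $Z$, the map $Y\mapsto\operatorname{tr}\exp(Z+\log Y)$ is concave on positive definite matrices. Apply it with $Z=A-\frac12\lambda^2X^2$ at the two points $Y=\exp(\pm\lambda X)$. This gives
$$\tfrac12\big(\Phi(A_{+1})+\Phi(A_{-1})\big)\le\Phi\big(A-\tfrac12\lambda^2X^2+\log\cosh\lambda X\big)\le\Phi(A).$$
The last step holds because $\log\cosh t\le t^2/2$ and $\Phi$ is monotone in the semidefinite order.

An update uses the sign that was *not* predicted, so it raises $\Phi$ by at most $1/L$. Throughout the era, $\Phi(A)\le N+10n\le2N$. Every eigenvalue of $A$ is therefore at most $\ell$.

Next we test $A$ against one vector $w_j$ for each slot $j$. Use Lemma 3 to assign slots $j(r)$ in good phases, and assign them arbitrarily in bad phases. For a column $c$ of a variable $v$, let $\chi_j(c)=\pm1$ record whether $v$ was in the body in slot $j$ when $c$ was issued. Define
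$$w_j=\sqrt m\,\delta_j+\sqrt m\sum_{r:\,j(r)=j}\delta_r+\sum_{c}\big(\chi_j(c)-\chi^0_j(v_c)\big)\delta_c .$$
The last sum runs over the columns issued so far, and $v_c$ is the variable of $c$.

In an update at $(r,v)$ that uses column $c$, we have $w_j^\top\xi=\chi_j(c)$ and $X^2=2\delta_r\delta_r^\top+\xi\xi^\top$. Therefore
$$\sum_j w_j^\top Xw_j=2\sqrt m\,\chi_{j(r)}(c),\qquad \sum_j w_j^\top X^2w_j=3m .$$
An update with sign $b$ thus contributes $\frac43b\chi_{j(r)}(c)-\frac23$ to $\sum_jw_j^\top Aw_j$. Call it *misleading* if $b\ne\chi_{j(r)}(c)$. If there are $Q$ updates and $Q'$ of them are misleading, then
$$\sum_jw_j^\top Aw_j=\tfrac23Q-\tfrac83Q'.$$

At most $mf$ specimens have coordinates. The original columns of the first era have coefficient zero, so at most $n'+Q/K$ columns have a nonzero coefficient. The eigenvalue bound gives
$$\tfrac23Q-\tfrac83Q'\le\ell\sum_j\|w_j\|^2\le\ell\big(m^2(f+1)+4mn'+4mQ/K\big).$$
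Substituting the values of $K$ and $L$, we obtain
$$Q\le8Q'+\tfrac12L(f+1)+2Ln'. \tag{2}$$

By Lemma 3, $Q\ge(f-f')L$. By the same lemma, an update in a good phase is misleading only if its variable was added to or deleted from a body during the life of its column. Each edit affects at most one column in this way, and that column takes part in at most $K\le2L$ updates. So $Q'\le(f'+2e')L$. Inserting both bounds into (2) proves the lemma. □

**THEOREM 6.** *TRACKHORN tracks Horn sentences with $m$ clauses over $n$ variables using $O(m^2\log(mn))$ equivalence queries and $O(m^2(m+\log n)\log(mn))$ membership queries per edit. It is deterministic, and its hypotheses are Horn sentences with at most $m$ distinct bodies. Its memory and its time between queries are polynomial in $m$ and $n$.*

PROOF. If there are no edits, every answer is "Correct." Otherwise, suppose that there are at most $e$ edits, and consider a moment at which $F$ phases have been completed. Sum Lemma 5 over the eras.

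Each era after the first contributes an additive term $1+4n\le5n$ and follows a full era of $10n$ phases. These terms total at most $F/2$. By Lemma 4,
$$F\le72e+32e+1+F/2,$$
so $F\le208e+2$. Apply Lemma 2 to these phases and to the one in progress. Nothing but $\varphi_0$ and $H$ is kept beyond an era, which gives the bounds on time and memory. □

**COROLLARY 7.** *Let a fixed target be $e$ edits from a given $m$-clause Horn sentence, with both additions and deletions allowed. A Horn sentence equivalent to the target can be found in polynomial time with $O(e\,m^2(m+\log n)\log(mn))+1$ queries, without knowledge of $e$.*

PROOF. Regard all edits as made before the first answer, and stop TRACKHORN at the first "Correct." □

## 4. THE COST OF REPEATED REVISION

Must the cost per edit be polynomial in $m$? A known sentence admits only $D=m(2n+1)$ different edits. If just one is made, the halving algorithm [1] finds the new target in polynomial time with $O(\log(mn))$ queries, using majority votes as hypotheses. Two more easy cases follow from standard arguments.

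### Two easy cases

The first combines weighted majority [6, 19] with the certificate method of [12].

**PROPOSITION 8.** *With unlimited running time, Horn sentences can be tracked with $O(\log(mn))$ queries per edit, using Horn hypotheses of unrestricted size.*

PROOF. Put weight 1 on $\varphi_0$ and repeat the following. For every $k\ge0$ and every sequence of $k$ edits, each sentence contributes $(8D)^{-k}$ times its weight to the new weight of the resulting sentence. This multiplies the total weight by $8/7$. Let $g$ be the weighted majority function.

If the true points of $g$ are closed under intersection, then $g$ is expressed by a Horn sentence, and we ask $\mathrm{EQ}(g)$ until we get a counterexample. Otherwise, take $x,y$ with $g(x)=g(y)=1$ and $g(x\cap y)=0$. Ask about these three points repeatedly until an answer disagrees with $g$. Three answers can all agree with $g$ only if an edit falls among them.

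Once an answer contradicts $g$, give weight zero to every sentence that it contradicts. This at least halves the total. After $q$ repetitions the total weight is at most $(4/7)^q$, while the current target has weight at least $(8D)^{-e}$. Hence $q=O(e\log D)$. □

**PROPOSITION 9.** *Monotone DNF formulas with any number of terms can be tracked in polynomial time with $O(n)$ queries per edit.*

PROOF. Run Angluin's algorithm [1], starting from the initial terms. On a negative counterexample, delete the hypothesis terms that it satisfies. On a positive one, minimize it with at most $n$ membership queries and add the resulting term.

Consider the size of the symmetric difference between the term sets of the hypothesis and the target. It starts at zero, and an edit raises it by at most two. At most $e$ steps are interrupted by an edit, and each of these raises it by at most one. Every other step lowers it. So there are at most $4e$ steps. □

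### The hard sentences

We use the following assumption, which is standard in cryptography [16, 17]. Candidate generators go back to Goldreich [15].

**Assumption.** *For some $\eta>0$ there is a family of maps from $k$ bits to at least $k^{1+\eta}$ bits such that each output bit depends on $O(1)$ input bits, and polynomial-size circuits have negligible advantage in distinguishing the output on a random seed from a uniform string.*

Fix $\varepsilon>0$ and an integer $c>1/\varepsilon$. Let $M=k^c$ and $J=kM$. Composing the generator with itself a constant number of times and truncating gives a generator $G:\{0,1\}^k\to\{0,1\}^J$ of some constant locality $d$. Write
$$G(\sigma)_t=P_t(\sigma_{a(t,1)},\dots,\sigma_{a(t,d)}).$$
For independent uniform seeds $\sigma^1,\dots,\sigma^M$, let $b_{ti}=G(\sigma^i)_t$. By a hybrid argument, the $J\times M$ matrix $b$ is indistinguishable from a uniform matrix.

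The *control* variables are $u_{r,a}$ for $r\in[d]$ and $a\in[k]$, and $v_\beta$ for $\beta\in\{0,1\}^d$. There are $k$ further variables. Among these we fix distinct sets $Y_1,\dots,Y_M$ of size $\lfloor k/2\rfloor$, which is possible for large $k$. Let
$$U_t=\{u_{r,a}:a\ne a(t,r)\}\cup\{v_\beta:P_t(\beta)=1\}.$$
The target in *round* $t\in[J]$ has three kinds of clauses.

- For every $i$ and $\beta$, a *secret* clause has head $\mathbf F$ and body $Y_i\cup\{v_\beta\}\cup\{u_{r,a}:\sigma^i_a\ne\beta_r\}$.
- Each control variable $u$ has a slot, which holds $\emptyset\to u$ if $u\in U_t$, and $u\to\mathbf F$ otherwise.
- One *guard* slot has an empty body and head $\mathbf T$.

Thus $m=\Theta(M)$ and $n=O(k)$, so $n\le m^\varepsilon$ for large $k$.

In $\varphi_0$ all bodies are empty, the guard has head $\mathbf F$, and all other heads are $\mathbf T$. To reach the next round, the adversary sets the guard's head to $\mathbf F$ if necessary, makes the other changes, and sets it to $\mathbf T$. Every intermediate target is therefore equivalent to FALSE.

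Reaching round 1 takes $O(mn)=O(J)$ edits. This number does not depend on the seeds, because each $u_{r,a}$ occurs in exactly half of the secret clauses. Each later round takes $O(1)$ edits, since $U_t$ and $U_{t+1}$ differ in at most $2d+2^d$ variables. The total is $e=O(J)$.

The control part of secret clause $(i,\beta)$ lies in $U_t$ exactly when $P_t(\beta)=1$ and $\beta_r=\sigma^i_{a(t,r)}$ for all $r$. Such a $\beta$ exists exactly when $b_{ti}=1$. The target of round $t$ therefore accepts $x$ if and only if

$$\text{the control part of }x\text{ is }U_t,\quad\text{and}\quad Y_i\not\subseteq x\text{ whenever }b_{ti}=1. \tag{3}$$

So the answers to queries need depend on the seeds only through $b$. Moreover, the *test point* $U_t\cup Y_i$ is negative exactly when $b_{ti}=1$.

### The lower bound

**THEOREM 10.** *Under the Assumption, for every $\varepsilon>0$ there are $\gamma>0$ and infinitely many pairs $(m,n)$ with $n\le m^\varepsilon$ such that every polynomial-time tracker, even a randomized one, needs more than $\gamma m$ queries per edit for all but finitely many of these pairs. This holds in each of two settings:*

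*(i) Hypotheses are arbitrary circuits.*

*(ii) Hypotheses are Horn sentences, and the adversary waits for an answer "Correct" before each single edit.*

PROOF. We show that a cheaper tracker would compress $b$. For an arbitrary $J\times M$ matrix $b$, condition (3) defines a Horn sentence $\psi_t$ for each round. Run the following experiment.

In round $t$, answer membership queries according to $\psi_t$. If a hypothesis $h$ errs on a test point of that round, return the one with least index. If $h$ is right on all of them, act according to the setting.

- In setting (i), end the round, and treat the pending query as the first query of the next round.
- In setting (ii), compare the Horn sentences $h$ and $\psi_t$ by a fixed polynomial-time algorithm based on forward chaining. Return its counterexample, or return "Correct" and end the round. Before each round, answer according to FALSE until the tracker has heard "Correct" once for each intermediate target.

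Let $q=\lfloor JM/10\rfloor$. The experiment *succeeds* if all $J$ rounds end after at most $q$ paid queries, and it is stopped once that limit is exceeded. Given $b$, it can be carried out by a randomized circuit of size polynomial in $k$.

Suppose first that $b$ comes from the seeds. Then the experiment is a legal run against an adversary making at most $e$ edits. Since $me=O(JM)$, we can choose $\gamma$, independently of the tracker, so that $\gamma me\le q/2$. By Markov's inequality, a tracker using $\gamma m$ queries per edit succeeds with probability at least $1/2$.

Now let $b$ be uniform, and fix the tracker's random bits. We encode each $b$ on which the experiment succeeds. In round $t$, keep a pointer $\pi$, initially 0. If the least test point on which a hypothesis errs has index $i>\pi$, *mark* $(t,i)$ and set $\pi=i$. If a hypothesis errs on no test point, set $\pi=M$. The code consists of the set of marked pairs and the string of membership answers, padded to length $q$.

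A decoder replays the experiment, always knowing the first $\pi$ entries of row $t$. It reads membership answers from the code, and supplies the other answers between rounds by itself. For a hypothesis $h$ within round $t$, there are three cases.

1. If $h$ errs on one of the first $\pi$ test points, the decoder knows the least such point and returns it.
2. Otherwise, if row $t$ has a mark beyond $\pi$, the first such mark $i$ is the least error. The values of $h$ then determine the row up to $i$.
3. Otherwise $h$ is right on every test point. It determines the whole row, and hence $\psi_t$ and the experiment's response.

A round can end only in the third case, so the decoder recovers $b$. The number of codes is at most
$$2^q\sum_{i\le q}\binom{JM}{i}\le2^{0.6JM}.$$
The experiment therefore succeeds on a uniform $b$ with probability at most $2^{-0.4JM}$. A tracker using $\gamma m$ queries per edit for infinitely many $k$ would distinguish the two distributions of $b$, contrary to the Assumption. □

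Adding unused variables gives the same bound when $n$ is any larger polynomial in $m$. After round 1, the edits do not depend on the seeds. The bound therefore holds even if the tracker is told exactly what each of those edits is.

## 5. CONCLUSIONS, FUTURE WORK

A Horn theory with few clauses can be kept correct indefinitely, at a cost per edit that is polylogarithmic in the number of variables. Under the Assumption, a theory with many clauses cannot be kept correct cheaply in polynomial time. By Propositions 8 and 9, this difficulty is computational, and it separates Horn sentences from monotone DNF.

We have not determined the exponent of $m$. Up to logarithmic factors it is at most 3, and under the Assumption it is at least 1. We also do not know whether the lower bound follows from one-way functions alone, or whether monotone DNF can be tracked in polynomial time with a number of queries per edit that is polylogarithmic in both $m$ and $n$.
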